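\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill$\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fh}{\widehat F}
\newcommand{\kb}{\bar\kappa}
\allowdisplaybreaks

\title{\LARGE\bf Gradient-Free Nash Equilibrium Seeking in Strongly Monotone
$N$-Coalition Games at a Rate Independent of the Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $\chi$-strongly monotone $N$-coalition games with $n$ unconstrained
scalar actions. Players observe exact cost values, and coalitions publish their
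gradient estimates. We show that geometric convergence to the Nash equilibrium
requires no bound on the coupling between coalitions. Assume only that the cost
of coalition $i$ is $\beta_i$-smooth in its own $n_i$ actions, and put
$\kappa=\sum_i\beta_i/\chi$, $\tau=\sum_in_i\beta_i/\chi$ and
$\kb=\max_i\beta_i/\chi$. By Gaussian smoothing, we approximate the game on each
ball by a bilinear zero-sum game whose matrix moves by at most
$\frac52\tau\chi$ in nuclear norm when the radius is halved. A deterministic
strategy that tracks this matrix reaches relative accuracy $\varepsilon$ in
$O(n+(\sqrt\tau+\kappa\log(2n\kappa))\log(1/\varepsilon))$ measurement rounds.
On a known interaction graph of bounded degree,
$O(\kb\log(2n\kb)\log(1/\varepsilon))$ rounds suffice. Finally, suppose that
$4\le\kb\le n/(N\log n)^2$ and that no coalition has more than $2n/3$ players.
For $L$-Lipschitz game mappings with $2\kb\chi\le L\le\infty$, the optimal
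number of rounds of a deterministic method is then
$\Theta(\min\{(L/\chi)\log(1/\varepsilon),\,n+\sqrt{n\kb}\log(1/\varepsilon)\})$.
\end{abstract}

\section{Introduction}
In an $N$-coalition game, the players form competing groups, and each group
minimizes the average of its members' private costs. The model contains both
distributed optimization and Nash equilibrium (NE) seeking. It differs from $N$
separate optimization problems through the \emph{coupling}, that is, the
dependence of one coalition's gradient on the actions of the others.

The usual analysis bounds the coupling and the coalitions' own curvatures by a
single Lipschitz constant $L$, which then determines the step-size and the rate.
These two quantities are of different kinds. A coalition can examine its own
curvature by varying its own actions, whereas the coupling is a property of the
whole system and can be far larger. We ask whether the coupling has to enter the
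rate at all. For strongly monotone games it does not. Monotonicity forces a
strong coupling to be almost linear, and it limits how quickly the linear part
can change as the players approach the NE. The linear part can therefore be
learned from cost values and kept up to date.

\textbf{Related Work}.
Continuous-time strategies for $N$-coalition games appear in
\cite{Ye2018,Ye2019}. Our starting point is the discrete-time gradient-free
strategy of Pang and Hu \cite{PangHu}. They showed that Gaussian smoothing
\cite{NS} of the joint action preserves strong monotonicity, bounded the
resulting displacement of the NE, and proved geometric convergence to a
neighborhood of it. They assume Lipschitz total gradients, and they note that
their step-size depends on global information. Related analyses of multi-cluster
games \cite{MengLi} and of payoff-based learning \cite{Bravo,DFR} also assume
Lipschitz continuity in the joint action.

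For an $L$-Lipschitz, $\chi$-strongly monotone mapping, the extragradient method
halves the error in $O(L/\chi)$ evaluations \cite{Tseng}. Bilinear games show
that this is optimal when the dimension exceeds a constant multiple of the number
of evaluations \cite{Nem92,Ibrahim,ZHZ}. In a fixed dimension $n$, cutting-plane
methods depend only logarithmically on $L$, but their bounds are at least of
order $n$ per halving \cite{NOR}. Higher-order methods \cite{ZhangHO} rely on
Lipschitz derivatives of the mapping. The algorithm closest to ours is that of
Jiang and Mokhtari \cite{JM}, who learn a Jacobian model from the rejected steps
of a proximal extragradient scheme \cite{SS}. We borrow that architecture. Their
linear rate depends on $L/\chi$, and their superlinear rate needs a Lipschitz
condition on the Jacobian. Neither constant need be finite here. In
zeroth-order minimization, the trace of the Hessian is used as a complexity
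parameter in \cite{Yue}.

The principle that the symmetric part of a Jacobian controls the oscillation of
its skew part goes back to Korn; see \cite{John,Reimann}. Logarithmic distances
between quasi-linear and linear maps are classical in the theory of twisted
Hilbert spaces \cite{ELP,KP}. Theorem~\ref{thm:rigid}-(1) is an estimate of this
known type, which we prove in the form needed. To our knowledge, the
nuclear-norm estimate in Theorem~\ref{thm:rigid}-(2) and the complexity bounds
derived from it are new.

\textbf{Contributions}.
All results concern unconstrained, strongly monotone games whose coalition costs
are smooth in their own actions. We count rounds of exact measurements, and we
do not count arithmetic or the exchange of estimates.

1). On every ball, the game mapping is close to that of a bilinear zero-sum
game. The error, and the drift of the bilinear game across scales, are bounded
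without reference to the coupling (Theorem~\ref{thm:rigid}).

2). A deterministic gradient-free strategy converges to the exact NE. Apart from
a one-time cost of $O(n)$ rounds, it spends $O(\sqrt\tau+\kappa\log(2n\kappa))$
rounds per halving of the error bound (Theorem~\ref{thm:main}). For bounded $N$
and $\kb$ this is $O(\sqrt n)$, compared with $L/\chi$ for extragradient and $n$
for cutting planes. On a known interaction graph of bounded degree, the one-time
cost disappears and $O(\kb\log(2n\kb))$ rounds per halving suffice
(Theorem~\ref{thm:sparse}).

3). We determine the deterministic round complexity up to absolute constants,
provided that $4\le\kb\le n/(N\log n)^2$, $L\ge2\kb\chi$, and no coalition has
more than $2n/3$ players (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:tight}). In this regime the optimal rate worsens with the
coupling until $L/\chi$ is of order $\sqrt{n\kb}$, and then stops worsening.

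\textbf{Notations}.
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for
the nuclear norm. Recall that $\|A\|_*=\max_U\tr(AU)$ over orthogonal $U$. The
skew part of $A$ is $(A-A^\top)/2$; taking it increases neither matrix norm. The
standard basis vectors are $e_k$. The base of $\log$ is two, and
$O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide absolute constants.
Throughout, $0<\varepsilon\le1/2$.

\section{Problem Statement}

\subsection{Game Formulation}

\begin{Definition}
($N$-Coalition Games). Coalition $i\in\{1,\dots,N\}$ has $n_i$ players, each
choosing a real number. Its action is $x^i\in\R^{n_i}$, and the joint action is
$x=(x^i,x^{-i})\in\R^n$, where $n=\sum_in_i$. Player $j$ of coalition $i$ has a
local cost $f^i_j:\R^n\to\R$, and the coalition's cost is
$f^i=\frac1{n_i}\sum_jf^i_j$. A NE is a joint action at which each $x^i$
minimizes $f^i(\cdot,x^{-i})$.
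\end{Definition}

\begin{Definition}\label{def:round}
(Measurement Rounds). In one round, a joint action $x$ is broadcast. Each player
of coalition $i$ then reads exact values of its local cost at points that agree
with $x$ outside block $i$.
\end{Definition}

Our strategy reads $n_i+1$ values per player in each round. Our lower bound
allows the players to read all such values.

\begin{Assumption}\label{as:graph}
Every player observes the joint action, and the communication digraph of each
coalition is strongly connected.
\end{Assumption}

\begin{Assumption}\label{as:own}
For all $i$ and $x^{-i}$, the function $f^i(\cdot,x^{-i})$ is differentiable and
has a $\beta_i$-Lipschitz gradient.
\end{Assumption}

The game mapping is $F=(F^1,\dots,F^N)$, where $F^i=\nabla_{x^i}f^i$.

\begin{Assumption}\label{as:mono}
There is $\chi>0$ such that $\ip{F(x)-F(y)}{x-y}\ge\chi\|x-y\|^2$ for all
$x,y\in\R^n$.
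\end{Assumption}

These assumptions allow $F$ to have an arbitrarily large Lipschitz constant, or
none. They imply $\beta_i\ge\chi$. We set
\begin{equation*}
\beta=\sum_i\beta_i,\qquad \kappa=\frac\beta\chi,\qquad
\tau=\frac1\chi\sum_in_i\beta_i,\qquad \kb=\frac1\chi\max_i\beta_i .
\end{equation*}

\begin{Lemma}\label{lem:two}
Under Assumptions~\ref{as:own} and \ref{as:mono}, $F$ is continuous, the game
has a unique NE $x^*$, which is the zero of $F$, and
\begin{equation}\label{eq:two}
0\le\ip{F(x)-F(y)}{x-y}\le\beta\|x-y\|^2\qquad\text{for all }x,y.
\end{equation}
\end{Lemma}
\begin{Proof}
Let $x_k\to x$. We have $\ip{F(x_k)-F(y)}{x_k-y}\ge0$ for all $y$. If $F(x_k)$
were unbounded, normalizing along a subsequence would give a unit vector $g$ with
$\ip g{x-y}\ge0$ for all $y$, which is impossible. Any limit point $g$ of
$F(x_k)$ satisfies $\ip{g-F(y)}{x-y}\ge0$. Take $y=x-tv$ with $v$ supported on
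block $i$, divide by $t$, and let $t\downarrow0$. Assumption~\ref{as:own} gives
$g^i=F^i(x)$, so $F$ is continuous. A continuous strongly monotone map on $\R^n$
has exactly one zero. Each $f^i(\cdot,x^{-i})$ is convex, so the NE are the zeros
of $F$.

Convolve $F$ with a smooth, compactly supported probability density. This
preserves monotonicity and the Lipschitz bound of $F^i$ in $x^i$. The symmetric
part $S$ of the resulting Jacobian is therefore positive semidefinite, and its
$i$-th diagonal block has norm at most $\beta_i$. Splitting $v$ into blocks gives
\begin{equation*}
\|S^{1/2}v\|\le\sum_i\sqrt{\beta_i}\,\|v^i\|\le\sqrt\beta\,\|v\|.
\end{equation*}
Thus \eqref{eq:two} holds for the convolution. It passes to $F$ as the support
shrinks.
\end{Proof}

\subsection{Preliminaries on Gaussian Smoothing}

For a unit vector $u$ and $t>0$, let $D_u(x,t)=(F(x+tu)-F(x))/t$. These
quotients may be very large, but they vary slowly with $x$ and $t$.

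\begin{Lemma}\label{lem:quot}
If \eqref{eq:two} holds and $\rho\ge\max\{t,t',\|x-y\|\}$, then
\begin{equation*}
\|D_u(x,t)-D_u(y,t')\|\le12\beta\log\frac{16\rho^2}{tt'} .
\end{equation*}
\end{Lemma}
\begin{Proof}
Put $g(v)=F(x+v)-F(x)$. Then
\begin{equation*}
\ip{g(v)}w+\ip{g(w)}v=\ip{g(v)}v+\ip{g(w)}w-\ip{g(v)-g(w)}{v-w}.
\end{equation*}
By \eqref{eq:two}, the right side is at most $4\beta r^2$ in absolute value when
$\|v\|,\|w\|\le r$. Suppose that $\sum_kc_kv_k=0$ and $\|v_k\|\le r$. Summing the
identity with weights $c_k$ cancels the terms $\ip{g(w)}{v_k}$. Maximizing over
$\|w\|=r$ gives
\begin{equation}\label{eq:quasi}
\Big\|\sum_kc_kg(v_k)\Big\|\le4\beta r\sum_k|c_k| .
\end{equation}
For $t_1\le t_2\le2t_1$, apply \eqref{eq:quasi} to $t_1u,t_2u$ with weights
$1/t_1,-1/t_2$. This gives $\|D_u(x,t_1)-D_u(x,t_2)\|\le12\beta$. Repeated
doubling yields
$\|D_u(x,t)-D_u(x,\rho)\|\le12\beta(1+\log(\rho/t))$, and likewise for $(y,t')$.
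Next apply \eqref{eq:quasi} to $\rho u$, $y-x+\rho u$, $y-x$ with weights
$1/\rho,-1/\rho,1/\rho$ and $r=2\rho$. This gives
$\|D_u(x,\rho)-D_u(y,\rho)\|\le24\beta$. Adding the three bounds proves the
claim.
\end{Proof}

Comparing $D_u(0,t)$ with $D_u(0,1)$ shows that $F$ grows at most quadratically.
Hence, for $\mu>0$ and $\xi\sim\mathcal N(0,I_n)$, the smoothed mapping
$F_\mu(z)=\E F(z+\mu\xi)$ is smooth, with Jacobian
\begin{equation}\label{eq:J}
J_\mu(z)=\mu^{-1}\E[F(z+\mu\xi)\xi^\top].
\end{equation}
Averaging preserves Assumption~\ref{as:mono}, inequality \eqref{eq:two} and the
Lipschitz bound of $F^i$ in $x^i$. Consequently,
\begin{equation}\label{eq:sym}
0\preceq\tfrac12(J_\mu+J_\mu^\top)\preceq\beta I,\qquad \tr J_\mu\le\tau\chi .
\end{equation}

\subsection{Bilinear Approximation of the Game}

Let $K_\mu(z)$ be the skew part of $J_\mu(z)$. The field $F^i(\cdot,x^{-i})$ has
zero circulation along closed polygons, and so does its average. The diagonal
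blocks of $J_\mu$ are therefore symmetric, and those of $K=K_\mu(z)$ vanish. It
follows that $x\mapsto Kx$ is the game mapping of the bilinear costs
$\ip{x^i}{(Kx)^i}$, which sum to zero.

\begin{Theorem}\label{thm:rigid}
Under Assumptions~\ref{as:own} and \ref{as:mono}, the following hold for all
$z\in\R^n$ and $\mu>0$.
\begin{enumerate}
\item If $\|x-z\|\le\mu$ and $0<\|v\|\le2\mu$, then
\begin{equation*}
\|F(x+v)-F(x)-K_\mu(z)v\|\le12\beta\|v\|\log\frac{256n\mu}{\|v\|}.
\end{equation*}
\item $\|K_\mu(z)-K_{\mu/2}(z)\|_*\le\frac52\tau\chi$.
\item The zero $x^*_\mu$ of $F_\mu$ satisfies
$\|x^*_\mu-x^*\|\le\mu\sqrt{\tau-n}$.
\end{enumerate}
\end{Theorem}
\begin{Proof}
(1) Write $v=tu$ with $\|u\|=1$, and $\xi=gu+\xi_\perp$ with $g=\ip\xi u$. Put
$y=z+\mu\xi_\perp-\mu|g|u$. Symmetrizing \eqref{eq:J} in the sign of $g$ gives
\begin{equation*}
J_\mu(z)u=\E\big[g^2D_u(y,2\mu|g|)\big].
\end{equation*}
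Apply Lemma~\ref{lem:quot} with $\rho=2\mu(1+\|\xi\|)$, and then Jensen's
inequality for the probability weight $g^2$:
\begin{equation*}
\|D_u(x,t)-J_\mu(z)u\|
\le12\beta\,\E\Big[g^2\log\frac{32\mu(1+\|\xi\|)^2}{t|g|}\Big]
\le12\beta\log\Big(\frac{32\mu}t\,\E\big[|g|(1+\|\xi\|)^2\big]\Big).
\end{equation*}
The last expectation is at most
$2\E[|g|(1+\|\xi\|^2)]=2\sqrt{2/\pi}\,(n+2)\le5n$. By \eqref{eq:sym}, replacing
$J_\mu$ by $K_\mu$ adds at most $\beta$, which is less than
$12\beta\log(256/160)$.

(2) Let $\nu=\mu/2$ and let $U$ be orthogonal. Since $U\xi$ is standard Gaussian,
monotonicity and \eqref{eq:J} give
\begin{align*}
0&\le\E\ip{F(z+\mu U\xi)-F(z+\nu\xi)}{\mu U\xi-\nu\xi}\\
&=\mu^2\tr J_\mu+\nu^2\tr J_\nu-\mu\nu\tr\big((J_\mu+J_\nu^\top)U\big),
\end{align*}
with all Jacobians taken at $z$. Maximizing over $U$ and using \eqref{eq:sym},
we obtain $\|J_\mu+J_\nu^\top\|_*\le\frac52\tau\chi$. The skew part of
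$J_\mu+J_\nu^\top$ is $K_\mu-K_\nu$.

(3) Put $y=x^*_\mu+\mu\xi$. Since $\E F(y)=0=F(x^*)$,
\begin{equation*}
\chi(\|x_\mu^*-x^*\|^2+n\mu^2)\le\E\ip{F(y)}{y-x^*}
=\mu^2\tr J_\mu(x^*_\mu)\le\mu^2\tau\chi ,
\end{equation*}
which is the claim.
\end{Proof}

\begin{Remark}
Part (3) is not needed below. If the total gradients of the local costs are
$\mathcal L$-Lipschitz, it bounds the displacement by
$\mu\sqrt{n\mathcal L/\chi}$. The bound in \cite[Lemma~2]{PangHu} is of order
$\mu n^{5/2}\mathcal L/\chi$.
\end{Remark}

\begin{Remark}
The logarithm in part (1) is necessary, as the Kalton--Peck map \cite{KP} shows.
Let two coalitions control the real and imaginary parts of
$\zeta\in\mathbb C^m$, and let $F_k=2\zeta_k+\mathrm i\zeta_k\ln|\zeta_k|$. Each
coalition's gradient is separable in its own actions, so this is a game mapping.
The symmetric Jacobian has eigenvalues $3/2$ and $5/2$ wherever it exists, so
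$\chi=3/2$ and $\beta=5$ are admissible. Yet $F$ is not Lipschitz near $0$.
Suppose also that a real-linear map $2I+A$ is within $\omega$ of $F$ on the unit
ball. Then $\|Ae_k\|\le\omega$ for all $k$, so $\|Av\|\le\omega$ for some
$v\in\{\pm m^{-1/2}\}^m$, by averaging $\|Av\|^2$. Since
$\|F(v)-2v\|=\frac12\ln m$, we get $\omega\ge\frac14\ln m$.
\end{Remark}

\section{Coupling-Free Nash Equilibrium Seeking Strategy}

The players know $\chi$, the numbers $n_i$ and $\beta_i$, an initial action
$x_0$, and a positive bound $R_0\ge\|x_0-x^*\|$. They set
\begin{equation}\label{eq:par}
\eta=12\beta\log(2^{16}n\kappa),\qquad
\lambda=\max\{32\eta,\chi\sqrt\tau\},\qquad M=\lceil5\lambda/\chi\rceil .
\end{equation}
The strategy runs in epochs, and epoch $\ell\ge0$ has radius $R=2^{-\ell}R_0$.
In a round at $x$, coalition $i$ estimates the components of its gradient by
\begin{equation}\label{eq:est}
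[\Fh(x)]_k=\frac1{n_i}\sum_{j=1}^{n_i}\frac{f^i_j(x+he_k)-f^i_j(x)}h,
\qquad h=\frac R{10\tau},
\end{equation}
where $k$ ranges over block $i$. The \emph{probe} at the current action $x$ in a
unit direction $u$ is
\begin{equation*}
P(u)=\big(\Fh(x+Ru)-\Fh(x)\big)/R .
\end{equation*}

Besides $x$, the players maintain a skew matrix $B$ that models the coupling.
Each iteration computes a trial step and tests the model along it:
\begin{subequations}
\begin{equation}\label{eq:trial}
s=-(\lambda I+B)^{-1}\Fh(x),\qquad u=s/\|s\|,\qquad a=P(u)-Bu .
\end{equation}
The inverse exists because $B$ is skew. If $s=0$, we take $u=e_1$. If
$\|a\|\le\lambda/4$, the iteration is \emph{accepted} and the action is updated:
\begin{equation}\label{eq:accept}
x^+=x-\Fh(x+s)/\lambda .
\end{equation}
Otherwise it is \emph{rejected} and the model is updated. Let $v$ be the unit
vector along $a-\ip auu$. Put $a'=P(v)-Bv$ and $\Pi=uu^\top+vv^\top$, and set
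\begin{equation}\label{eq:reject}
B^+=B+H-H^\top,\qquad H=(I-\tfrac12\Pi)(au^\top+a'v^\top).
\end{equation}
\end{subequations}
Either kind of iteration takes three rounds. Algorithm~\ref{alg} collects the
steps.

\begin{algorithm}
\caption{NE seeking without a bound on the coupling}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $x\gets x_0$, $R\gets R_0$,
$B\gets$ skew part of $[P(e_1),\dots,P(e_n)]$
\For{epoch $\ell=0,1,\dots,\lceil\log(1/\varepsilon)\rceil-1$}
\While{fewer than $M$ iterations of this epoch have been accepted}
\State compute $s,u,a$ by \eqref{eq:trial}
\State if $\|a\|\le\lambda/4$, update $x$ by \eqref{eq:accept};
otherwise update $B$ by \eqref{eq:reject}
\EndWhile
\State $R\gets R/2$
\EndFor
\State \textbf{Output:} $x$
\end{algorithmic}
\end{algorithm}

\begin{Remark}
Under Assumption~\ref{as:graph}, a coalition can sum the terms of \eqref{eq:est}
along a spanning in-tree and return the result along an out-tree. It can publish
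the estimate by one extra action broadcast, for example $x^i-\Fh^i(x)$. Every
player then runs the same recursion. The coalitions' gradient estimates thus
become public, and each player stores an $n\times n$ matrix. This demands more
memory and arithmetic than gradient tracking.
\end{Remark}

\section{Convergence Analysis}

We follow two quantities. Accepted iterations reduce the bound on $\|x-x^*\|$.
Rejected iterations reduce the nuclear-norm error of the model, which can grow
only between epochs. In an epoch of radius $R$, write
\begin{equation*}
K=K_R(x^*),\qquad E=K-B,\qquad \delta=\chi R/20 .
\end{equation*}
The matrix $K$ is used only in the analysis.

\subsection{Auxiliary Results}

Assumptions~\ref{as:own} and \ref{as:mono} hold throughout this subsection. We
first bound the errors of measurement and of linearization.

\begin{Lemma}\label{lem:err}
We have $\|\Fh(y)-F(y)\|\le\delta$ for all $y$. If $\|x-x^*\|\le R$,
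$\|v\|\le2R$ and $\|u\|=1$, then
\begin{equation}\label{eq:lin}
\|F(x+v)-F(x)-Kv\|\le\eta\|v\|+\delta,\qquad \|P(u)-Ku\|\le\eta .
\end{equation}
\end{Lemma}
\begin{Proof}
Each component of \eqref{eq:est} in block $i$ has error at most $\beta_ih/2$.
These bounds sum to $\tau\chi h/2=\delta$. Next let $t=\|v\|>0$ and
$t_0=R/(256\kappa)$. The bound of Theorem~\ref{thm:rigid}-(1) equals
\begin{equation*}
\eta t+12\beta t\log(t_0/t)\le\eta t+12\beta t_0\le\eta t+\delta .
\end{equation*}
The same theorem with $v=Ru$ gives
$\|P(u)-Ku\|\le12\beta\log(256n)+2\delta/R\le\eta$.
\end{Proof}

The next lemma is the standard proximal extragradient estimate \cite{SS}, with
measurement errors included.

\begin{Lemma}\label{lem:eg}
Let $\lambda\ge2\chi$, and suppose that $r=\Fh(x+s)+\lambda s$ satisfies
$\|r\|\le\lambda\|s\|/2+3\delta$. Then \eqref{eq:accept} gives
\begin{equation}\label{eq:contract}
\|x^+-x^*\|^2\le\Big(1-\frac\chi{2\lambda}\Big)\|x-x^*\|^2
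+\frac\chi{2\lambda}\cdot\frac{R^2}8 .
\end{equation}
\end{Lemma}
\begin{Proof}
With $y=x+s$, expanding the square gives
\begin{equation*}
\|x^+-x^*\|^2=\|x-x^*\|^2-\frac2\lambda\ip{\Fh(y)}{y-x^*}
+\frac{\|r\|^2}{\lambda^2}-\|s\|^2 .
\end{equation*}
Strong monotonicity and Young's inequality give
$2\ip{\Fh(y)}{y-x^*}\ge\chi\|y-x^*\|^2-\delta^2/\chi$. Also,
$\|r\|^2/\lambda^2\le\|s\|^2/2+18\delta^2/\lambda^2$. Since $\lambda\ge2\chi$,
\begin{equation*}
\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac\chi\lambda\big(\|y-x^*\|^2+\|s\|^2\big)
+\frac{10\delta^2}{\chi\lambda}.
\end{equation*}
The sum in parentheses is at least $\|x-x^*\|^2/2$, and the last term equals
$\chi R^2/(40\lambda)$.
\end{Proof}

We now show that testing the model in the single direction $u$ is enough.

\begin{Lemma}\label{lem:acc}
If $\lambda\ge32\eta$ and $\|x-x^*\|\le R$, an accepted iteration satisfies
\eqref{eq:contract}.
\end{Lemma}
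\begin{Proof}
By \eqref{eq:lin}, $\|a-Eu\|\le\eta$, so $\|Es\|\le(\lambda/4+\eta)\|s\|$. We
first check that $\|s\|\le2R$. Put $d=x-x^*$. Lemma~\ref{lem:err} at the base
point $x^*$ gives $\Fh(x)=Kd+\omega$ with $\|\omega\|\le\eta R+2\delta$. Since
$B$ and $K$ are skew,
\begin{equation*}
\lambda\|s\|^2=-\ip{\Fh(x)}s=\ip d{Es}+\ip d{Bs}-\ip\omega s .
\end{equation*}
From $Bs=-\lambda s-\Fh(x)$ and $\ip d{F(x)}\ge0$, we get
$\ip d{Bs}\le\lambda R\|s\|+\delta R$. Using $\eta\le\lambda/32$ and
$\delta\le\lambda R/640$, we obtain
\begin{equation*}
\lambda\|s\|^2\le\big(\tfrac54\lambda R+2\eta R+2\delta\big)\|s\|+\delta R
\le\tfrac32\lambda R\|s\|+\lambda R^2 .
\end{equation*}
This forces $\|s\|\le2R$, so \eqref{eq:lin} applies with $v=s$. As
$r=\Fh(x+s)-\Fh(x)-Bs$,
\begin{equation*}
\|r\|\le\|Es\|+\eta\|s\|+3\delta\le\lambda\|s\|/2+3\delta .
\end{equation*}
Lemma~\ref{lem:eg} completes the proof.
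\end{Proof}

Finally, each rejection removes a fixed amount of model error.

\begin{Lemma}\label{lem:rej}
If $\lambda\ge32\eta$ and $\|x-x^*\|\le R$, a rejected iteration is well defined
and
\begin{equation*}
\|K-B^+\|_*\le\|K-B\|_*-\lambda/4 .
\end{equation*}
\end{Lemma}
\begin{Proof}
We have $\|a-Eu\|\le\eta$ and $\ip{Eu}u=0$, so $|\ip au|\le\eta$. The component
of $a$ orthogonal to $u$ therefore has norm at least $\lambda/4-\eta>0$. Thus $v$
is defined, and $\ip{Eu}v\ge\lambda/4-2\eta$.

Let $\Pi^\perp=I-\Pi$. The matrix $\Pi E\Pi+\Pi^\perp E\Pi^\perp$ is the average
of $E$ and its conjugate by the reflection $2\Pi-I$. Its nuclear norm is thus at
most $\|E\|_*$, and it is the sum of the nuclear norms of the two blocks. Since
$\Pi E\Pi=\ip{Eu}v(vu^\top-uv^\top)$,
\begin{equation*}
\|\Pi^\perp E\Pi^\perp\|_*\le\|E\|_*-2\ip{Eu}v\le\|E\|_*-\lambda/2+4\eta .
\end{equation*}
Put $H_0=(I-\frac12\Pi)E\Pi$. Then
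$H_0-H_0^\top=E\Pi+\Pi E-\Pi E\Pi=E-\Pi^\perp E\Pi^\perp$. Both $\|a-Eu\|$ and
$\|a'-Ev\|$ are at most $\eta$, so $\|H-H_0\|_*\le2\eta$. Therefore
\begin{equation*}
\|K-B^+\|_*\le\|\Pi^\perp E\Pi^\perp\|_*+4\eta\le\|E\|_*-\lambda/2+8\eta ,
\end{equation*}
and $8\eta\le\lambda/4$.
\end{Proof}

\subsection{Main Results}

\begin{Theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:graph}--\ref{as:mono} hold and
$\|x_0-x^*\|\le R_0$. With the parameters \eqref{eq:par}, Algorithm~\ref{alg}
returns $x$ with $\|x-x^*\|\le\varepsilon R_0$ after at most
\begin{equation*}
2n+O\Big(\big(\sqrt\tau+\kappa\log(2n\kappa)\big)\log\frac1\varepsilon\Big)
\end{equation*}
measurement rounds.
\end{Theorem}
\begin{Proof}
Suppose that an epoch starts with $\|x-x^*\|\le R$. Rejections do not move $x$,
and accepted iterations preserve this bound by \eqref{eq:contract}.
Lemmas~\ref{lem:acc} and \ref{lem:rej} therefore apply throughout the epoch. By
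Lemma~\ref{lem:rej} it has finitely many rejections, so it ends. At that time
\begin{equation*}
\|x-x^*\|^2\le\exp\Big(-\frac{M\chi}{2\lambda}\Big)R^2+\frac{R^2}8\le\frac{R^2}4 .
\end{equation*}
Induction over the $Z=\lceil\log(1/\varepsilon)\rceil$ epochs proves the accuracy
claim.

To count the rejections, consider $\Phi=\|K_R(x^*)-B\|_*$. Initially, each column
of $[P(e_1),\dots,P(e_n)]-K$ has norm at most $\eta$, so $\Phi\le n\eta$. An
accepted iteration leaves $\Phi$ unchanged, and a rejection lowers it by at least
$\lambda/4$. Halving $R$ raises it by at most $\frac52\tau\chi$, by
Theorem~\ref{thm:rigid}-(2). Since $\Phi\ge0$, the total number of rejections is
at most
\begin{equation*}
\frac4\lambda\Big(n\eta+\frac52\tau\chi Z\Big)\le\frac n8+10\sqrt\tau\,Z .
\end{equation*}
Initialization takes $n+1$ rounds. The total is thus at most
$n+1+3(MZ+n/8+10\sqrt\tau Z)$, and $M=O(\sqrt\tau+\kappa\log(2n\kappa))$.
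\end{Proof}

\begin{Remark}
The square root comes from a balance. An epoch needs about $\lambda/\chi$
accepted iterations, while the drift of the coupling causes about
$\tau\chi/\lambda$ rejections per epoch. The two counts agree at
$\lambda=\chi\sqrt\tau$.
\end{Remark}

In network games the model can be rebuilt cheaply in every epoch. An
\emph{interaction graph} is an undirected graph on the $n$ players such that each
component $F_k$ depends only on the actions of player $k$ and its neighbors.

\begin{Theorem}\label{thm:sparse}
Suppose that Assumptions~\ref{as:graph}--\ref{as:mono} hold,
$\|x_0-x^*\|\le R_0$, and an interaction graph of maximum degree $\Delta\ge1$ is
known. Then a deterministic strategy returns $x$ with
$\|x-x^*\|\le\varepsilon R_0$ in
\begin{equation*}
O\Big(\big(\Delta^2+\Delta^{3/2}\kb\log(2n\kb)\big)\log\frac1\varepsilon\Big)
\end{equation*}
measurement rounds.
\end{Theorem}
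\begin{Proof}
The matrix $S\succeq0$ in the proof of Lemma~\ref{lem:two} now has at most
$\Delta+1$ nonzero entries per row, and
$|S_{kl}|\le\sqrt{S_{kk}S_{ll}}\le\kb\chi$. Hence \eqref{eq:two} holds with
$\beta$ replaced by $(\Delta+1)\kb\chi$. The subsequent proofs use only
\eqref{eq:two} and $\beta\ge\chi$ as properties of $\beta$. We may therefore use
the new value in $\kappa$ and $\eta$. Set $\lambda=32\sqrt{\Delta+1}\,\eta$ and
$M=\lceil5\lambda/\chi\rceil$.

At the start of each epoch we rebuild $B$ by grouping columns, as in \cite{CPR}.
Color the players greedily with $\Delta^2+1$ colors so that no closed
neighborhood contains a color twice. Measure $\Fh$ at $x$, and at
$x+R\sum_{l\in C}e_l$ for each color class $C$. If $l\in C$ lies in the closed
neighborhood of $k$, then $F_k$ at the latter point equals $F_k(x+Re_l)$. These
$\Delta^2+2$ rounds thus estimate every possibly nonzero entry of
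$[D_{e_1}(x,R),\dots,D_{e_n}(x,R)]$. Let $W$ be the resulting matrix, with zeros
elsewhere, and let $B$ be its skew part.

The componentwise error bounds in the proof of Lemma~\ref{lem:err} still hold, so
each column of $W-K$ has norm at most $\eta$. Each row of $W-K$ has at most
$\Delta+1$ nonzero entries. By the Cauchy--Schwarz inequality,
\begin{equation*}
\|(W-K)v\|^2\le(\Delta+1)\sum_{k,l}(W-K)_{kl}^2v_l^2\le(\Delta+1)\eta^2\|v\|^2 .
\end{equation*}
Hence $\|E\|\le\lambda/32$, and $\|a\|\le\|E\|+\eta\le\lambda/4$ in every
iteration. No iteration is rejected. As in Theorem~\ref{thm:main}, each epoch
halves the error bound, and it takes at most $\Delta^2+2+3M$ rounds.
\end{Proof}

\section{Worst-Case Games}

Fix the coalition sizes. Let $\mathcal C(\chi,\kb,L)$ be the class of games that
satisfy Assumptions~\ref{as:own} and \ref{as:mono} with $\beta_i=\kb\chi$, have
an $L$-Lipschitz game mapping, and have $\|x^*\|\le1$. The value $L=\infty$
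imposes no Lipschitz condition. A \emph{deterministic method} chooses each
broadcast action, or query, as a function of all previous answers. The answer at
$x$ consists of the entire functions $f^i_j(\cdot,x^{-i})$ for all $i$ and $j$.
This covers every deterministic strategy using the rounds of
Definition~\ref{def:round}, including gradient and best-response schemes.

Bilinear games alone cannot give the bound we need, because they are identified
in $n+1$ rounds. We will nest bilinear games at smaller and smaller scales, and
use the available curvature to turn each one gradually into the next.

\subsection{Construction}

Scale the costs so that $\chi=1$. Assume that $\kb\ge4$, that $2\kb\le L<\infty$,
and that no coalition has more than $2n/3$ players. The coalitions can then be
split into two teams of at least $m=\lceil n/3\rceil$ players each. To see this,
take one coalition of size at least $n/3$ if there is one, and otherwise add
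coalitions until their total first reaches $n/3$.

Let $p,q\in\R^m$ be the actions of $m$ players from each team. Every player of
the first team has cost $f(p,q)$, and every player of the second has cost
$-f(p,q)$. Any remaining action is handled by adding its square to its own team's
cost, and we ignore such actions. Call a smooth $f$ \emph{admissible} if
\begin{equation*}
I\preceq\nabla^2_{pp}f\preceq\kb I,\qquad
I\preceq-\nabla^2_{qq}f\preceq\kb I,\qquad \|\nabla^2f\|\le L .
\end{equation*}
An admissible $f$ with its critical point in the unit ball defines a game in
$\mathcal C(1,\kb,L)$. The answer at $(p,q)$ is determined by the two
\emph{slices} $f(\cdot,q)$ and $f(p,\cdot)$. For $w>0$, a skew matrix $A$ and
$c\in\R^m$, define
\begin{equation*}
Q[w,A,c](p,q)=\frac w2\big(\|p-c\|^2-\|q-c\|^2\big)+\ip{q-c}{A(p-c)} .
\end{equation*}

The first ingredient is a rotated chain, in the manner of \cite{Nem92}. Given
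$\theta\ge4/L$, put $\zeta_k=\exp(-\theta k)$ for $1\le k\le m$. Let $\hat A$ be
the skew tridiagonal matrix with
\begin{equation*}
\hat A_{k+1,k}=-\hat A_{k,k+1}=\frac2{\zeta_k\zeta_{k+1}}\sum_{l=k+1}^m\zeta_l^2
\le\frac1{\sinh\theta}\le\frac1\theta .
\end{equation*}
Then $\|\hat A\|\le2/\theta\le L/2$, and direct substitution gives
$(\hat A-2I)\zeta=-(2\|\zeta\|^2/\zeta_1)e_1$. For $\sigma>0$ and an orthogonal
matrix $U$ with columns $u_k$, set $A=U\hat AU^\top$ and $d=\sigma U\zeta$.
Expanding, we find
\begin{equation}\label{eq:shift}
Q[2,A,c+d]=Q[2,A,c]+\ip b{p-q},\qquad
b=(A-2I)d=-\frac{2\sigma\|\zeta\|^2}{\zeta_1}u_1 ,
\end{equation}
where $\|b\|\le2m\sigma$.

\begin{Lemma}\label{lem:hide}
Fix $c\in\R^m$. Consider a family of games indexed by $U$ whose answer at $(p,q)$
depends on $U$ only through $u_1$, $A(p-c)$ and $A(q-c)$. Let $3t<m$. For every
deterministic method there is a $U$ such that its first $t$ queries satisfy
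$p-c,\,q-c\in\operatorname{span}(u_1,\dots,u_{3t})$.
\end{Lemma}
\begin{Proof}
Choose $u_1$ arbitrarily. Suppose that $u_1,\dots,u_{3k+1}$ have been chosen,
where $k<t$, and that they determine the first $k$ answers. The next query
$(p,q)$ is then fixed. Choose $u_{3k+2}$ and $u_{3k+3}$ so that $p-c$ and $q-c$
lie in the span of $u_1,\dots,u_{3k+3}$. Extend this orthonormal family by any
$u_{3k+4}$. Since $\hat A$ is tridiagonal, these vectors determine $A(p-c)$ and
$A(q-c)$, and hence the next answer.
\end{Proof}

The second ingredient changes the game inside a ball.

\begin{Lemma}\label{lem:move}
There is an absolute constant $\gamma\in(0,1/2]$ with the following property. Let
$f$ be admissible and equal to $Q[w,A',c]$ on the ball of radius $\rho$ about
$(c,c)$, where $2\le w\le\kb/2$ and $\|A'\|\le L/2$. Let $G$ be a polynomial of
degree at most two with
\begin{equation*}
G(c,c)=0,\qquad \|\nabla G(c,c)\|\le\gamma w\rho,\qquad \|\nabla^2G\|\le\gamma w .
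\end{equation*}
Then, for a cutoff $\psi$ that depends only on the ball, $f+\psi G$ is
admissible. It equals $f$ outside the ball, and it equals $Q[w,A',c]+G$ on the
concentric ball of radius $\rho/2$.
\end{Lemma}
\begin{Proof}
Take a smooth radial $\psi$ with values in $[0,1]$, equal to one on the smaller
ball and zero outside the larger. It can be chosen with
$\|\nabla\psi\|\le C_0/\rho$ and $\|\nabla^2\psi\|\le C_0/\rho^2$, where $C_0$ is
independent of $m$. On the ball, $|G|\le\frac32\gamma w\rho^2$ and
$\|\nabla G\|\le2\gamma w\rho$. With $\gamma=1/(2+11C_0)$, the product rule gives
$\|\nabla^2(\psi G)\|\le w/2$. The two curvature blocks therefore have
eigenvalues in $[w/2,3w/2]\subset[1,\kb]$, and the full Hessian has norm at most
$3w/2+L/2\le L$.
\end{Proof}

We call one application of Lemma~\ref{lem:move} a \emph{move}. A move halves the
radius. It can change $w$ by up to $\gamma w$, change $A'$ by up to $\gamma w$ in
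norm, or add a small linear term.

\subsection{Lower Bound}

\begin{Theorem}\label{thm:lower}
Suppose that no coalition has more than $2n/3$ players,
$4\le\kb\le n/\log^2n$, and $2\kb\chi\le L\le\infty$. If a deterministic method
returns a point within $\varepsilon$ of the NE after $T$ rounds on every game in
$\mathcal C(\chi,\kb,L)$, then
\begin{equation*}
T=\Omega\Big(\min\Big\{\frac L\chi\log\frac1\varepsilon,\;
n+\sqrt{n\kb}\,\log\frac1\varepsilon\Big\}\Big).
\end{equation*}
\end{Theorem}
\begin{Proof}
Let $\chi=1$. The class grows with $L$, so it suffices to treat finite $L$. The
hypotheses give $n\ge256$. Also $T\ge1$, because the class contains two games
whose equilibria are at distance two. We regard the output as query number $T+1$.

(1) \emph{A single chain.} Take $\theta=4/L$, $\sigma=1/(\sqrt2\|\zeta\|)$ and
$f=Q[2,A,d]$. This function is admissible, and its critical point $(d,d)$ has
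norm one. By \eqref{eq:shift}, Lemma~\ref{lem:hide} applies with $c=0$. If
$k=3(T+1)\le m/2$, then for some $U$ the output has squared error at least
\begin{equation*}
\frac1{\|\zeta\|^2}\sum_{l>k}\zeta_l^2
=\frac{\exp(-2\theta k)}{\|\zeta\|^2}\sum_{l\le m-k}\zeta_l^2
\ge\frac12\exp(-2\theta k).
\end{equation*}
This must be at most $\varepsilon^2$. Including the case $k>m/2$, we conclude
that
\begin{equation}\label{eq:lb1}
T=\Omega\big(\min\{m,L\log(1/\varepsilon)\}\big).
\end{equation}

(2) \emph{Nested chains.} Take $\theta=\max\{4/L,(m\kb)^{-1/2}\}$, and divide the
queries into phases of length $t_0=\lfloor(m-1)/3\rfloor$. At the start of each
phase we have an admissible $f$ and a ball of radius $r$ about a point $(c,c)$,
with two properties. On this ball $f=Q[2,A_0,c]$, where $A_0$ is skew and
$\|A_0\|\le2/\theta$. No slice revealed so far meets the ball. Initially
$f=Q[2,0,0]$, $c=0$ and $r=1$.

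For each orthogonal $U$, perform the following moves about $(c,c)$.
\begin{itemize}
\item Raise $w$ from $2$ to $\kb/2$ in $O(\log\kb)$ moves.
\item Go from $A_0$ to $A=U\hat AU^\top$ along the segment between them, in
$\lceil8/(\gamma\theta\kb)\rceil$ equal moves. This is allowed because
$\|A-A_0\|\le4/\theta$.
\item Lower $w$ back to $2$ in $O(\log\kb)$ moves. Let $\rho$ be the radius
reached.
\item Put $\sigma=\gamma\rho/(4m)$ and add $G=\ip b{p-q}$ from \eqref{eq:shift}.
This is allowed because $\sqrt2\|b\|\le\gamma\rho$.
\end{itemize}
The result $f_U$ is admissible, and it equals $Q[2,A,c+d]$ on the ball of radius
$\rho/2$ about $(c,c)$. It agrees with $f$ outside the initial ball of the phase,
so all earlier answers are unchanged. The radii and cutoffs do not depend on $U$,
which enters $f_U$ only through $\ip{q-c}{A(p-c)}$ and $b$.
Lemma~\ref{lem:hide} thus applies to the continuation of the method. It provides
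a $U$ for which $p-c$ and $q-c$ are orthogonal to $u_m$ at every query of the
phase. For these queries,
\begin{equation}\label{eq:far}
\min\{\|p-c-d\|,\|q-c-d\|\}\ge\sigma\exp(-\theta m).
\end{equation}
Put $r'=\frac12\sigma\exp(-\theta m)$. By \eqref{eq:far}, no slice revealed in
the phase meets the ball of radius $r'$ about $(c+d,c+d)$. This ball lies within
$\rho/2$ of $(c,c)$, since $\sqrt2\|d\|+r'\le2m\sigma\le\rho/4$. The next phase
can therefore start with $f_U$, $A$, $c+d$ and $r'$.

Counting the moves gives
\begin{equation*}
\log(r/r')=O\big(\log\kb+1/(\theta\kb)+\log m+\theta m\big)=O(\theta m).
\end{equation*}
Here we used $1/(\theta\kb)\le\theta m$ and
$\theta m\ge\sqrt{m/\kb}\ge(\log n)/\sqrt3$. Stop after phase
$\lceil(T+1)/t_0\rceil$, which contains the output. The NE of the final game is
the last center, which lies in the unit ball. By \eqref{eq:far}, the error of the
output exceeds the last radius. Hence
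\begin{equation}\label{eq:lb2}
\log(1/\varepsilon)=O\big(\theta m\lceil(T+1)/t_0\rceil\big)=O(\theta(T+m)).
\end{equation}

If $L\log(1/\varepsilon)\le m$, the theorem follows from \eqref{eq:lb1}.
Otherwise \eqref{eq:lb1} gives $T=\Omega(m)$, and \eqref{eq:lb2} then gives
$T=\Omega(\min\{L,\sqrt{m\kb}\}\log(1/\varepsilon))$. These two bounds together
imply the claim.
\end{Proof}

\begin{Corollary}\label{cor:tight}
Suppose that no coalition has more than $2n/3$ players,
$4\le\kb\le n/(N\log n)^2$, and $2\kb\chi\le L\le\infty$. The least number of
rounds in which a deterministic method attains accuracy $\varepsilon$ on all of
$\mathcal C(\chi,\kb,L)$ is
\begin{equation*}
\Theta\Big(\min\Big\{\frac L\chi\log\frac1\varepsilon,\;
n+\sqrt{n\kb}\,\log\frac1\varepsilon\Big\}\Big).
\end{equation*}
\end{Corollary}
\begin{Proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $x_0=0$ and
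$R_0=1$. Here $\tau=n\kb$ and $\kappa=N\kb\le n$, so
$\kappa\log(2n\kappa)\le3N\kb\log n\le3\sqrt{n\kb}$. Theorem~\ref{thm:main} gives
the second term. For the first term, run the epochs with $B=0$, $\lambda=2L$ and
$M=\lceil5\lambda/\chi\rceil$, accepting every iteration. This is the
extragradient method. Its residual satisfies $\|r\|\le L\|s\|+2\delta$, so
Lemma~\ref{lem:eg} shows that each epoch of $O(L/\chi)$ rounds halves the error
bound.
\end{Proof}

\begin{Remark}
The hard games are smooth with bounded Hessians, so they also meet the cost
assumptions of \cite{PangHu}. The lower bound is proved only for deterministic
methods and for the rounds of Definition~\ref{def:round}. We do not claim that
the term $\kappa\log(2n\kappa)$ in Theorem~\ref{thm:main}, or the bound of
Theorem~\ref{thm:sparse}, is optimal.
\end{Remark}

\section{Conclusions}
In an unconstrained, strongly monotone $N$-coalition game, the coalitions' own
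curvatures limit both the nonlinearity of the coupling and its drift across
scales. With exact cost values and shared gradient estimates, the NE can
therefore be found at a geometric rate that does not depend on the strength of
the coupling. In the regime of Corollary~\ref{cor:tight}, the optimal
deterministic cost per halving at high accuracy is of order
$\min\{L/\chi,\sqrt{n\kb}\}$. Lower bounds for randomized methods, the optimal
rate for many small coalitions, and constrained action sets are left open.

\begin{thebibliography}{99}
\bibitem{Ye2018} M. Ye, G. Hu and F. L. Lewis, ``Nash equilibrium seeking for
$N$-coalition noncooperative games,'' \emph{Automatica}, vol. 95, 2018.
\bibitem{Ye2019} M. Ye, G. Hu, F. L. Lewis and L. Xie, ``A unified strategy for
solution seeking in graphical $N$-coalition noncooperative games,''
arXiv:1708.02394.
\bibitem{PangHu} Y. Pang and G. Hu, ``Nash equilibrium seeking in $N$-coalition
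games via a gradient-free method,'' arXiv:2008.12909.
\bibitem{NS} Y. Nesterov and V. Spokoiny, ``Random gradient-free minimization of
convex functions,'' \emph{Found. Comput. Math.}, vol. 17, 2017.
\bibitem{MengLi} M. Meng and X. Li, ``On the linear convergence of distributed
Nash equilibrium seeking for multi-cluster games under partial-decision
information,'' arXiv:2005.06923.
\bibitem{Bravo} M. Bravo, D. S. Leslie and P. Mertikopoulos, ``Bandit learning in
concave $N$-person games,'' arXiv:1810.01925.
\bibitem{DFR} D. Drusvyatskiy, M. Fazel and L. J. Ratliff, ``Improved rates for
derivative free gradient play in strongly monotone games,'' arXiv:2111.09456.
\bibitem{Tseng} P. Tseng, ``On linear convergence of iterative methods for the
variational inequality problem,'' \emph{J. Comput. Appl. Math.}, vol. 60, 1995.
\bibitem{Nem92} A. S. Nemirovsky, ``Information-based complexity of linear
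operator equations,'' \emph{J. Complexity}, vol. 8, 1992.
\bibitem{Ibrahim} A. Ibrahim, W. Azizian, G. Gidel and I. Mitliagkas, ``Linear
lower bounds and conditioning of differentiable games,'' arXiv:1906.07300.
\bibitem{ZHZ} J. Zhang, M. Hong and S. Zhang, ``On lower iteration complexity
bounds for the convex concave saddle point problems,'' \emph{Math. Program.},
vol. 194, 2022.
\bibitem{NOR} A. Nemirovski, S. Onn and U. G. Rothblum, ``Accuracy certificates
for computational problems with convex structure,'' \emph{Math. Oper. Res.},
vol. 35, 2010.
\bibitem{ZhangHO} X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang and J. Zhang,
``Optimal high-order methods for solving monotone variational inequalities,''
arXiv:2609.23557.
\bibitem{JM} R. Jiang and A. Mokhtari, ``Online learning guided quasi-Newton
methods with global non-asymptotic convergence,'' arXiv preprint, 2024.
\bibitem{SS} M. V. Solodov and B. F. Svaiter, ``A hybrid approximate
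extragradient--proximal point algorithm using the enlargement of a maximal
monotone operator,'' \emph{Set-Valued Anal.}, vol. 7, 1999.
\bibitem{Yue} P. Yue, L. Yang, C. Fang and Z. Lin, ``Zeroth-order optimization
with weak dimension dependency,'' in \emph{Proc. COLT}, 2023.
\bibitem{John} F. John, ``Rotation and strain,'' \emph{Comm. Pure Appl. Math.},
vol. 14, 1961.
\bibitem{Reimann} H. M. Reimann, ``Ordinary differential equations and
quasiconformal mappings,'' \emph{Invent. Math.}, vol. 33, 1976.
\bibitem{ELP} P. Enflo, J. Lindenstrauss and G. Pisier, ``On the `three space
problem','' \emph{Math. Scand.}, vol. 36, 1975.
\bibitem{KP} N. J. Kalton and N. T. Peck, ``Twisted sums of sequence spaces and
the three space problem,'' \emph{Trans. Amer. Math. Soc.}, vol. 255, 1979.
\bibitem{CPR} A. R. Curtis, M. J. D. Powell and J. K. Reid, ``On the estimation
of sparse Jacobian matrices,'' \emph{J. Inst. Math. Appl.}, vol. 13, 1974.
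\end{thebibliography}

\end{document}
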